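\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bpsi}{\boldsymbol\psi}
\allowdisplaybreaks

\begin{document}

\title{\bf When Knots Can Serve as Partition Edges: Sharp Infill Thresholds for Partitioned Linear Functional Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
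A divide-and-conquer approach to intensively measured outcomes cuts the time axis at the knots of a spline, fits each block separately and combines the fits with optimal weights. We determine when this works in a linear model with Gaussian participant-level curves and measurement error, observed at $M$ points of a fixed interval and cut into $J$ equal blocks. For the functional effect of a baseline covariate, with least squares block fits of degree $d$, optimal weighting lowers the variance to first order only when it is inconsistent. If the curves have $d+1$ continuous mean-square derivatives and $J^{2d+2}=o(M)$, the estimator locks onto a single polynomial even though $J$ diverges. So does non-distributed generalized least squares. Suppose next that the curves have a spectral density decaying like $|\omega|^{-2s}$. For the scalar effect of a stationary Gaussian covariate that is less than half a derivative smoother, the best combination of block estimating functions is fully efficient if and only if $J=o(M^{1/(2s)})$. In this setting, some number of blocks delivers both consistency and efficiency if and only if $s<d+1$. Interleaved blocks avoid the efficiency barrier: blocks of bounded size retain any prescribed fraction, less than one, of the information.
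\end{abstract}

\noindent{\it Keywords:} Divide and conquer, Generalized method of moments, Infill asymptotics, Locking, Regression splines.

\section{Introduction}\label{s:intro}

Wearable devices record physiological signals so often that a single participant contributes more outcomes than many studies have participants. In the accelerometer data analyzed by \citet{mh}, each of $2772$ individuals has $10080$ measurements. A basic model for such data is
\begin{equation}\label{e:model}
Y_i(t_m)=X_i\beta(t_m)+Z_i(t_m)\eta+U_i(t_m)+e_{im},\qquad i=1,\ldots,N,\quad m=1,\ldots,M,
\end{equation}
where $X_i$ is a baseline covariate such as body mass index, $Z_i$ is a second recorded signal, $U_i$ is a participant-level curve and $e_{im}$ is measurement error. Generalized least squares (GLS) in this model calls for the inverse of an $M\times M$ covariance matrix.

\citet{mh} avoid this inverse by letting the knots of a spline for $\beta$ double as the edges of a partition. They fit a polynomial on each of $J$ blocks, then combine the dependent fits by the generalized method of moments \citep[GMM,][]{hansen} under continuity constraints, building on \citet{hs20,hs21}. Their theory takes $\beta$ to be exactly a spline, and it establishes optimality among estimators that use the same moment conditions. They leave the choice of blocks open. Two questions lie behind that choice. Does refining the partition recover a smooth $\beta$ that is not a spline? And how many blocks can be used before the estimator becomes less efficient than an analysis of the undivided data?

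When the number of outcomes per participant is bounded, the literature on the first question is reassuring. Splines gain efficiency from the true covariance \citep{wlc}, and their leading bias does not depend on the working correlation \citep{zfh}. For dense designs, estimators that ignore the correlation attain the parametric rate \citep{cy}, but this does not describe weighted estimators. The closest warning comes from spatial statistics, where \citet{bw} show that a GLS coefficient can converge to zero when the fitted covariate is rougher than the true one. In our problem the misspecification vanishes as $J$ grows, and the issue is whether it vanishes quickly enough.

On the second question, \citet{ds} characterize, apart from a boundary case, when a constant slope between two Mat\'ern-type processes is consistently estimable on a fixed domain. \citet{scw} find that distant observations improve local likelihood approximations. For estimating volatility from noisy observations, \citet{reiss} attains efficiency with blocks that are long compared with $M^{-1/2}$. We are not aware of a necessary and sufficient condition for efficiency in \eqref{e:model} that covers every choice of block estimating functions and weights.

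We answer both questions as the sampling of a fixed interval becomes denser, under the conditions of Sections \ref{s:setup} and \ref{s:est}. Write $d$ for the polynomial degree.
(i) With least squares block fits and any continuous covariance for $U_i$, optimal weighting improves the variance of $\widehat\beta$ to first order exactly when it is inconsistent. For sufficiently smooth curves the estimator undergoes a transition at $J\asymp M^{1/(2d+2)}$, below which it converges to a single polynomial. We call this \emph{locking}, after the analogous failure of finite element methods \citep{bs}.
(ii) For stationary $U_i$ with spectral decay $|\omega|^{-2s}$, and stationary Gaussian $Z_i$ less than half a derivative smoother, equal contiguous blocks are efficient for $\eta$ exactly when $J=o(M^{1/(2s)})$. We find the whole efficiency curve in the autoregressive case. It follows that knots can serve as partition edges exactly when $s<d+1$.
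(iii) Under the same conditions, suitably interleaved blocks are efficient whenever $J=o(M)$, and no partition is efficient otherwise.

Section \ref{s:setup} gives the conditions and a running example, and Section \ref{s:est} defines the estimators. The two thresholds are established in Section \ref{s:theory}. Section \ref{s:impl} constructs the interleaved estimator, and Section \ref{s:disc} discusses limitations. All proofs are in the Appendix.

\section{Problem Setup}\label{s:setup}

We observe independent and identically distributed participants from \eqref{e:model} at times $t_m=(m-1/2)/M$. The variables $X_i$, $Z_i$, $U_i$ and $e_{i1},\ldots,e_{iM}$ are independent, with $\E X_i^2=1$ and $e_{im}\sim\mathcal N(0,\sigma^2)$ for a fixed $\sigma>0$. The processes $Z_i$ and $U_i$ are centered and Gaussian, with continuous covariance functions that do not depend on $M$.

We drop $i$ for a generic participant and identify a function with its vector of values at $t_1,\ldots,t_M$ when convenient. Let $\eps=U+e\in\R^M$ and $\Sigma=\Cov(\eps)$. Let $K$ be the covariance function of $U$ and $\cH$ its reproducing kernel Hilbert space on $[0,1]$. We write $\|y\|_M^2=M^{-1}\sum_m y_m^2$, $\|\cdot\|_2$ for the $L_2$ norm, $W^\rho$ for the $L_2$ Sobolev space of order $\rho$ on $[0,1]$, and $A^+$ for the Moore--Penrose inverse. Constants in $\lesssim$ and $\asymp$ do not depend on $N$, $M$ or $J$.

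The following conditions are used only where stated. A spectral density $f$ corresponds to the covariance $\int e^{\mathrm i\omega(t-t')}f(\omega)\,d\omega$.
\begin{itemize}
\item[(A1)] $U$ is stationary with a continuous positive spectral density $f$, and $2\pi f(\omega)|\omega|^{2s}\to a_U\in(0,\infty)$ as $|\omega|\to\infty$, where $s>1/2$.
\item[(A2)] $Z$ is stationary with a continuous positive spectral density $g$, and $2\pi g(\omega)|\omega|^{2r}\to a_Z\in(0,\infty)$ as $|\omega|\to\infty$, where $1/2<r<s+1/2$.
\end{itemize}
Mat\'ern processes of smoothness $s-1/2$ and $r-1/2$ are examples. Under (A1), $\cH=W^s$ with equivalent norms, and measurement error overtakes $U$ at the frequency
\begin{equation*}
J_*=(a_UM/\sigma^2)^{1/(2s)}.
\end{equation*}
Note that $J_*\to\infty$ and $J_*=o(M)$.

\textit{Autoregressive Example}: Let $U$ and $Z$ be stationary Ornstein--Uhlenbeck processes, so that their sampled values are autoregressive of order one. Then (A1) and (A2) hold with $r=s=1$, the constants $a_U$ and $a_Z$ are the diffusion coefficients, and $J_*=(a_UM)^{1/2}/\sigma$.

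\section{Distributed and Combined Estimation}\label{s:est}

\subsection{Knots and Blocks}

The \emph{contiguous partition} has edges $j/J$ and $n=M/J$ observations per block. Whenever we use it, $n$ is an integer and both $J$ and $n$ diverge. Put $k=d+1$. Let $\cS$ be the space of splines of degree $d$ and differentiability class $C^v$ with knots at the edges. We assume that $0\le v<d$, and that $v\ge1$ if $d$ is odd. This includes the $C^1$ cubic splines used by \citet{mh}. Denote by $\Pi$ and $P$ the orthogonal projections of $\R^M$ onto the piecewise polynomials of degree $d$ and onto $\cS$, respectively.

Except in Proposition \ref{p:sample} and Theorem \ref{t:comb}(i), which allow any $N$, we first let $N\to\infty$ and then study the resulting limits and variances as $M\to\infty$. We use population weight matrices, so the failures described below are not caused by noisy weights.

\subsection{Combination Step for the Functional Parameter}

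The least squares estimating functions of the $J$ blocks, evaluated at a piecewise polynomial $\xi$, stack to $X\Pi(Y-X\xi-Z\eta)$. An exchangeable working correlation gives the same block fits. At $\xi=\Pi\beta$ the stacked vector has mean zero and covariance $\Pi\Sigma\Pi$. It is uncorrelated with the usual estimating functions for $\eta$ because $Z$ is centered, so we treat the two parameters separately.

Let $\widetilde Y=\sum_iX_i(Y_i-Z_i\widehat\eta)/\sum_iX_i^2$, where $\widehat\eta$ is any $\sqrt N$-consistent estimator. The constrained GMM estimator without penalty is $\widehat\beta=T\widetilde Y$, where
\begin{equation}\label{e:T}
Ty=\arg\min_{\xi\in\cS}\ (\Pi y-\xi)^\top(\Pi\Sigma\Pi)^+(\Pi y-\xi).
\end{equation}
We call it the \emph{partitioned estimator}. Replacing $\Pi$ by the identity in \eqref{e:T} gives the non-distributed \emph{GLS estimator}. The \emph{unweighted estimator} is $P\widetilde Y$.

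As $N\to\infty$, $\sqrt N(\widehat\beta-T\beta)$ converges in distribution to $T\eps$. We therefore say that the estimator is \emph{consistent at $\beta$} if $\|T\beta-\beta\|_2\to0$. The reduction in variance due to weighting is
\begin{equation*}
\mathcal G=\E\|P\eps\|_M^2-\E\|T\eps\|_M^2 .
\end{equation*}

\subsection{Combination Step for the Scalar Parameter}

Let $\cP$ be any partition of $\{1,\ldots,M\}$. Let $\cW_\cP$ be the space of square integrable random vectors $w\in\R^M$ in which each $w_m$ is a function of $X$ and of the values of $Z$ in the block containing $m$. Any fixed linear combination of block estimating functions that are linear in the residuals has the form $w^\top(Y-X\beta-Z\eta)$ with $w\in\cW_\cP$. To first order this covers all working correlations, quadratic inference functions \citep{qll} and GMM weight matrices.

Put $\langle w,w'\rangle_\Sigma=\E(w^\top\Sigma w')$ and $w^*=\Sigma^{-1}Z$. The Fisher information for $\eta$ in one participant's undivided data is $\cI=\|w^*\|_\Sigma^2$. The largest inverse sandwich variance available from the blocks, even with $\beta$ known, is
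\begin{equation}\label{e:IP}
\cI_\cP=\sup_{w\in\cW_\cP}\frac{\{\E(w^\top Z)\}^2}{\|w\|_\Sigma^2}=\cI-\min_{w\in\cW_\cP}\|w-w^*\|_\Sigma^2 ,
\end{equation}
where the second equality holds because $\E(w^\top Z)=\langle w,w^*\rangle_\Sigma$. We call $\cI_\cP/\cI$ the \emph{efficiency} of $\cP$.

Block estimating functions that are nonlinear in the residuals cannot do better. Given the covariates, the projection of a function of one block of the Gaussian vector $\eps$ onto the linear functions of $\eps$ involves that block only. This projection preserves the covariance with the score $w^{*\top}\eps$ and does not increase the variance of the sum over blocks.

\section{Asymptotic Theory}\label{s:theory}

\subsection{Theory for the Functional Parameter}

Our first result needs no condition on $K$ beyond continuity.

\begin{theorem}[No gain without bias]\label{t:gain}
For both the partitioned and the GLS estimator, $\mathcal G=\E\|P\eps-T\eps\|_M^2$. Moreover, $\mathcal G\to0$ if and only if the estimator is consistent at every $\beta\in\cH$.
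\end{theorem}

A weighted estimator that is consistent on $\cH$ thus has the same first-order fluctuations as the unweighted one. This resembles the equivalence of regular estimators in nonparametric models \citep{newey}, but only consistency is required.

The mechanism is as follows. The constraints assert that the jumps between adjacent block fits have mean zero. GMM accordingly uses the jumps to predict the curve $U$, and subtracts the prediction. A smooth $\beta$ also produces small jumps, and these are mistaken for evidence about $U$. The next theorem measures the resulting bias.

\begin{theorem}[Exact order of the bias]\label{t:bias}
Given (A1), let $\rho=\max(s,k)$ and $\Lambda=\min\{1,\,J^{2s-2k},\,MJ^{-2k}\}$. The partitioned estimator satisfies
\begin{equation*}
\sup_{\|\beta\|_{W^\rho}\le1}\|T\beta-\beta\|_2\asymp J^{-k}+\Lambda ,
\end{equation*}
and this order is attained at one fixed $\beta\in C^\infty[0,1]$. In particular, the estimator is consistent at every $\beta\in C^\infty[0,1]$ if and only if $s<k$ or $MJ^{-2k}\to0$.
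\end{theorem}

The familiar spline bias $J^{-k}$ is therefore correct only when $2s\le k$ or $M=O(J^k)$. If $s\ge k$, the conventional choice $J\asymp N^{1/(2k)}$ gives $\Lambda\asymp\min(1,M/N)$, so that measuring each participant more often makes the estimator worse.

For smooth curves we can identify the limit, without stationarity. Consider the polynomials of degree $k$ with leading term $x^k/k!$ whose periodic extension from $[0,1)$ is of class $C^v$. Let $b_v$ be the one of smallest $L_2[0,1]$ norm, with no constraint when $v=-1$. Put $c_0=\|b_v\|_2^2-\|b_{-1}\|_2^2$ for the partitioned estimator and $c_0=\|b_v\|_2^2$ for the GLS estimator. Lemma \ref{l:jump} shows that $c_0>0$.

\begin{theorem}[Locking]\label{t:lock}
Suppose that $\cH$ is compactly embedded in $W^k$. This holds if $U$ is $k$ times continuously differentiable in mean square, or under (A1) with $s>k$. Let $\beta\in\cH$ and $c_0MJ^{-2k}/\sigma^2\to\lambda\in[0,\infty]$. Then, for both the partitioned and the GLS estimator, $T\beta$ converges in $L_2$ to
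\begin{equation*}
\beta_\lambda=\arg\min_{\gamma\in\cH}\ \Big\{\|\beta-\gamma\|_\cH^2+\lambda\int_0^1\gamma^{(k)}(t)^2\,dt\Big\},
\end{equation*}
with the convention $\infty\cdot0=0$. In particular, $\beta_\infty$ is a single polynomial of degree at most $d$ on $[0,1]$, and $\beta_\lambda\ne\beta$ whenever $\lambda>0$ and $\beta^{(k)}\ne0$.
\end{theorem}

Optimal weighting thus imposes a roughness penalty that the analyst did not request, of strength proportional to $M$. The conclusions for $\lambda=0$ and $\lambda=\infty$ remain true if further linear moment conditions are passed to the combination step, that is, if the range of $\Pi$ is enlarged. Estimating the weights does not remove the bias.

\begin{proposition}[Sample weight matrix]\label{p:sample}
Suppose that the term $Z\eta$ is absent from \eqref{e:model}, and condition on $X_1,\ldots,X_N$. Let $\widehat\beta_N$ be the partitioned estimator with $\Pi\Sigma\Pi$ replaced by $V_N=N^{-1}\sum_iX_i^2\Pi\widehat\eps_i\widehat\eps_i^\top\Pi$, where $\widehat\eps_i=Y_i-X_i\widetilde Y$. Assume that $V_N$ is almost surely nonsingular on the range of $\Pi$. Then $\widehat\beta_N-T\beta$ has a symmetric distribution. Hence $\|\widehat\beta_N-\beta\|_2\ge\|T\beta-\beta\|_2$ with probability at least $1/2$.
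\end{proposition}

The proofs combine the variational description of Gaussian prediction \citep{wahba} with the covariance adjustment of \citet{rao}. They also use an expansion of the spline approximation error that goes back to \citet{barrow}, and the Aubin--Nitsche duality argument of finite element analysis.

\subsection{Theory for the Scalar Parameter}

Locking is avoided by taking many blocks. Efficiency for $\eta$ pulls in the other direction.

\begin{theorem}[Efficiency of contiguous blocks]\label{t:eff}
Given (A1) and (A2), $\cI\asymp MJ_*^{1-2r}$. For the contiguous partition, $\cI_\cP/\cI\to1$ if and only if $J/J_*\to0$, and $\cI_\cP/\cI\to0$ if and only if $J/J_*\to\infty$.
\end{theorem}

The threshold does not depend on the smoothness $r$ of the covariate. Most of the information about $\eta$ lies at frequencies of order $J_*$. Extracting it requires products of a covariate and a residual recorded about $1/J_*$ apart. Shorter blocks never form these products, and no weight matrix can supply them afterwards.

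\begin{theorem}[Autoregressive efficiency curve]\label{t:curve}
In the Autoregressive Example, if $J_*/J\to x\in(0,\infty)$, then the contiguous partition satisfies
\begin{equation*}
\cI_\cP/\cI\to\coth x-1/x .
\end{equation*}
\end{theorem}

\textit{Autoregressive Example continued}: With $J=J_*$ blocks, the best possible combination has limiting efficiency $0.31$. An efficiency of $0.95$ requires $J$ to be at most about $(a_UM)^{1/2}/(20\sigma)$.

\subsection{Choice of the Number of Blocks}

If $s\ge k$, consistency in Theorem \ref{t:bias} requires $J/M^{1/(2k)}\to\infty$, which implies $J/J_*\to\infty$. Together with Theorem \ref{t:eff}, this proves our main conclusion.

\begin{corollary}[Knots as partition edges]\label{c:main}
Given (A1) and (A2), the following are equivalent for the contiguous partition.
\begin{itemize}
\item[(a)] The partitioned estimator is consistent at every $\beta\in C^\infty[0,1]$, and $\cI_\cP/\cI\to1$.
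\item[(b)] $s<d+1$ and $J=o(M^{1/(2s)})$.
\end{itemize}
If $s\ge d+1$, consistency at every $\beta\in C^\infty[0,1]$ forces $\cI_\cP/\cI\to0$.
\end{corollary}

For cubic splines, the boundary is Mat\'ern smoothness $7/2$.

\section{Implementation}\label{s:impl}

The conflict in Corollary \ref{c:main} disappears when knots and blocks are chosen separately. For $\beta$ we can use the unweighted estimator, whose normal equations are sums over the blocks of any partition. With $J$ knot intervals its bias is $O(J^{-k})$ for $\beta\in W^k$, whatever the covariance. By Theorem \ref{t:gain}, it loses no first-order variance to a weighted estimator that is consistent on $\cH$.

For $\eta$ we use blocks that are wide but sparse. Fix an integer $D\ge\max(r,s)$. A \emph{filter} $\psi$ consists of a spacing $\delta>0$ and real numbers $\psi_0,\ldots,\psi_L$, not all zero, with $\sum_l\psi_ll^j=0$ for $0\le j<D$. Let $p=\lfloor\delta M/J_*\rfloor$. For $1\le m\le M-Lp$, let $\bpsi_m\in\R^M$ have entry $\psi_l$ in position $m+lp$ and zeros elsewhere.

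The \emph{interleaved partition} of size $n_0$ cuts $\{1,\ldots,M\}$ into runs of $n_0p$ consecutive indices, the last possibly shorter, and splits each run into residue classes modulo $p$. Each block has at most $n_0$ observations. Given a partition, let $\cC$ be the set of $m$ for which $m,m+p,\ldots,m+Lp$ lie in one block, and define
\begin{equation}\label{e:eta}
\widehat\eta=\frac{\sum_i\sum_{m\in\cC}(\bpsi_m^\top Z_i)(\bpsi_m^\top Y_i)}{\sum_i\sum_{m\in\cC}(\bpsi_m^\top Z_i)^2}.
\end{equation}
Each block returns two numbers, the total cost is $O(NM)$, and $\beta$ need not be estimated. Regressions on differences were shown to be consistent by \citet{ds}, and interleaved subgrids were used for volatility estimation by \citet{zma}.

\begin{theorem}[Efficiency of interleaved blocks]\label{t:comb}
Assume (A1) and (A2).
\begin{itemize}
\item[(i)] For every $\alpha>0$ there are a filter and a size $n_0$, not depending on $M$ or $N$, with the following property. For $\beta\in\cH$ and any sample sizes $N=N_M\ge1$, the estimator \eqref{e:eta} on the interleaved partition satisfies $(\widehat\eta-\eta)/\varsigma_M\overset{d}{\to}\mathcal N(0,1)$ as $M\to\infty$, for constants with $\limsup N\cI\varsigma_M^2\le1+\alpha$. The same holds on the contiguous partition if $J=o(J_*)$.
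\item[(ii)] There exist partitions into $J=J_M$ nonempty blocks with $\cI_\cP/\cI\to1$ if and only if $J=o(M)$. The blocks can then be taken to have at most $2M/J$ observations each.
\end{itemize}
\end{theorem}

\textit{Autoregressive Example continued}: To retain $95\%$ of the information, contiguous blocks need a number of observations proportional to $\sqrt M$. Interleaved blocks need a number that does not grow with $M$.

\section{Discussion}\label{s:disc}

A partition edge that is also a knot plays two roles. As a knot it creates a moment condition that is only approximately true, and dense sampling can make the weight on that condition large enough to matter. As an edge it removes products of nearby covariates and residuals. The first effect bounds $J$ from below when the curves are smooth, and the second bounds it from above.

These findings do not contradict the theorems of \citet{mh}, which concern an exact spline model with fixed $M$ or a growing time domain. Our results are asymptotic, and we have not assessed them numerically. For $C^1$ cubic splines the partitioned estimator has $c_0=1/1270080$, so locking may require very dense sampling when the curves vary slowly. We make no claim about any particular data analysis.

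Several restrictions remain. We use the identity link, equally spaced times, and a time-varying covariate that is independent of the errors and measured exactly. Theorem \ref{t:bias} and Corollary \ref{c:main} concern least squares block fits, and other block fits may produce different jumps. The filter in Theorem \ref{t:comb} is tuned with knowledge of the spectral tails and of $\sigma^2$. Data-driven tuning and nonlinear links are left open.

\appendix

\section{Proofs for the Functional Parameter}

\subsection{Preliminaries}

We use the following standard facts, which also hold for $v=-1$ \citep{deboor}. For large $n$, the norms $\|\cdot\|_M$ and $\|\cdot\|_2$ are uniformly equivalent on piecewise polynomials. Extend the knot sequence periodically to $\R$. The B-splines $B$ that do not vanish identically on $(0,1)$ form a basis of $\cS$ and a nonnegative partition of unity. They have supports of length $O(1/J)$, and $\|\sum_Ba_BB\|_2^2\asymp J^{-1}\sum_Ba_B^2$. A function $u$ with bounded $k$th weak derivative is within $CJ^{-k}\|u^{(k)}\|_\infty$ of $\cS$ in the uniform norm.

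For $\rho>1/2$, Sobolev embedding and the Bramble--Hilbert lemma \citep{dupont} show that a local quasi-interpolant $\xi\in\cS$ of $u$ satisfies $J^{-1}\sum_j\sup_{\text{block }j}|u-\xi|^2\lesssim J^{-2\min(\rho,k)}\|u\|_{W^\rho}^2$. Since $Pu-\xi=P(u-\xi)$, it follows that
\begin{equation}\label{e:approx}
\|u-Pu\|_M+\|u-Pu\|_2\lesssim J^{-\min(\rho,k)}\|u\|_{W^\rho}.
\end{equation}

Let $A:\cH\to\R^M$ be evaluation at the sampling times, so that $\Sigma=AA^*+\sigma^2I$. For an orthogonal projection $R$ and $y$ in its range, the ridge regression identity reads
\begin{equation}\label{e:ridge}
y^\top(R\Sigma R)^+y=\min_{u\in\cH}\big\{\|u\|_\cH^2+\sigma^{-2}|y-RAu|^2\big\},
\end{equation}
with minimizer $A^*(R\Sigma R)^+y$.

Put $Q=\Pi-P$, where $\Pi=I$ for the GLS estimator. This is an orthogonal projection with $\|Qy\|_M\le\|y-Py\|_M$. Define $G=(Q\Sigma Q)^+$, $u_y=A^*Gy$, $\cE(y,z)=y^\top Gz$, $\cE(y)=\cE(y,y)$ and $K_t=K(t,\cdot)$.

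\begin{lemma}\label{l:rep}
We have $Ty=Py-Pu_y$, and $u_y$ attains the minimum in
\begin{equation}\label{e:E}
\cE(y)=\min_{u\in\cH}\big\{\|u\|_\cH^2+(M/\sigma^2)\|Q(y-u)\|_M^2\big\}.
\end{equation}
For $z\in\cH$, we have $\cE(y,z)=\langle u_y,z\rangle_\cH$ and $\|u_z\|_\cH^2\le\cE(z)\le\|z\|_\cH^2$. The variable $u_\eps(t)$ equals $\E\{U(t)\mid Q\eps\}$ and has variance $\cE(K_t)$. Finally, $T\eps$ is independent of $Q\eps$.
\end{lemma}

\begin{proof}
Apply \eqref{e:ridge} with $R=\Pi$ to the criterion in \eqref{e:T}, and minimize over $\xi$ first. This gives $\xi=P(y-u)$ and leaves the right side of \eqref{e:E}. Now apply \eqref{e:ridge} with $R=Q$. The formula for $\cE(y,z)$ is the definition of $A^*$, and the upper bound on $\cE(z)$ follows by taking $u=z$. The claims about $u_\eps$ follow from $\Cov\{\eps,U(t)\}=AK_t$ and $G\Sigma G=G$. Since $PQ=0$, we have $T=P-P\Sigma G$. Since $G\Sigma Q=Q$, it follows that $T\Sigma Q=0$.
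\end{proof}

\begin{lemma}\label{l:jump}
For $\gamma\in W^k$, $J^{2k}\|Q\gamma\|_M^2\to c_0\|\gamma^{(k)}\|_2^2$, and $c_0>0$.
\end{lemma}

\begin{proof}
The polynomial $b_v$ exists because the $k$th Bernoulli polynomial divided by $k!$ is admissible. By \eqref{e:approx} and density we may take $\gamma\in C^\infty[0,1]$. Extend $b_v$ periodically and put $\chi(t)=\gamma^{(k)}(t)b_v(Jt)$.

The function $F=\gamma-J^{-k}\chi$ is of class $C^v$, and $F^{(k)}=O(1/J)$ inside each block. Let $F_0$ be a $k$-fold integral of this piecewise derivative. Then $F-F_0\in\cS$, and $F_0$ is within $O(J^{-k-1})$ of $\cS$. Hence $J^k(I-P)\gamma=(I-P)\chi+O(1/J)$ in $\|\cdot\|_M$.

If a B-spline $B$ is supported in $[0,1]$, then $x\mapsto\sum_jB\{(x+j)/J\}$ is periodic, of class $C^v$, and a polynomial of degree at most $d$ on $(0,1)$. By minimality, $b_v$ is orthogonal to it. Thus $\int B(t)b_v(Jt)\,dt=0$, and so $\langle\chi,B\rangle_M=O\{J^{-1}(J^{-1}+n^{-1})\}$. Each of the $O(1)$ remaining B-splines has $\langle\chi,B\rangle_M=O(1/J)$. Therefore $\|P\chi\|_M^2\lesssim J\sum_B\langle\chi,B\rangle_M^2\to0$, and
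\begin{equation}\label{e:limit}
J^{2k}\|\gamma-P\gamma\|_M^2=\|\chi\|_M^2+o(1)\to\|b_v\|_2^2\,\|\gamma^{(k)}\|_2^2 .
\end{equation}
The same argument with $v=-1$ applies to the piecewise polynomial projection. The limit now follows from $\|Q\gamma\|_M^2=\|\gamma-P\gamma\|_M^2-\|\gamma-\Pi\gamma\|_M^2$.

The polynomial $b_{-1}$ is a multiple of the shifted Legendre polynomial of degree $k$. For $l\le k$, its $l$th derivatives at $0$ and $1$ are nonzero and differ by the factor $(-1)^{k-l}$. It is therefore admissible for $v\ge0$ only if $v=0$ and $k$ is even, a case we have excluded. Hence $\|b_v\|_2>\|b_{-1}\|_2$.
\end{proof}

\subsection{Proof of Theorem \ref{t:gain}}

The difference $P\eps-T\eps=Pu_\eps$ is a linear function of $Q\eps$, so it is independent of $T\eps$. This gives the identity for $\mathcal G$. We show that both properties in the theorem are equivalent to $\max_t\cE(K_t)\to0$. Because $\cE\le\|\cdot\|_\cH^2$ and $K$ is continuous, the functions $t\mapsto\cE(K_t)$ are equicontinuous.

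Approximate $u$ by $\sum_Bu(t_B)B$, where $t_B\in[0,1]$ lies in the support of $B$. This shows that $\E\|U-PU\|_M^2\to0$. It also shows that $u-Pu\to0$ in both norms, uniformly over the unit ball of $\cH$, which is equicontinuous. As $\|u_\beta\|_\cH\le\|\beta\|_\cH$, consistency at $\beta\in\cH$ is therefore equivalent to $\|u_\beta\|_2\to0$, and by equicontinuity to $\|u_\beta\|_\infty\to0$. Now
\begin{equation*}
|u_\beta(t)|=|\cE(\beta,K_t)|\le\|\beta\|_\cH\,\cE(K_t)^{1/2},\qquad u_{K_t}(t)=\cE(K_t).
\end{equation*}
So consistency on $\cH$ is equivalent to $\max_t\cE(K_t)\to0$.

By Jensen's inequality, $\E\|u_\eps-Pu_\eps\|_M^2\le\E\|U-PU\|_M^2\to0$. Hence $\mathcal G=M^{-1}\sum_m\cE(K_{t_m})+o(1)$, and equicontinuity completes the proof.\qed

\subsection{Proof of Theorem \ref{t:bias}}

We first show that, for all $y\in\R^M$,
\begin{equation}\label{e:Eup}
\cE(y)\lesssim\min(M,J^{2s})\,\|Qy\|_M^2 .
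\end{equation}
Taking $u=0$ in \eqref{e:E} gives the factor $M$. For the other factor, fix a nonzero $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$, and rescale it to each block. The map $\xi\mapsto\Pi(\chi\xi)$ on polynomials of degree $d$ has a uniformly bounded inverse for large $n$, because its Gram matrix converges to a positive definite limit. There is thus a function $u$, equal to $\chi$ times a polynomial on each block, with $\Pi u=Qy$ and $\|u\|_{W^l}\lesssim J^l\|Qy\|_M$ for every integer $l\ge0$. Interpolation gives the same bound for $l=s$. Since $Qu=Qy$, this proves \eqref{e:Eup}.

\textit{Upper bound.} Let $\|\beta\|_{W^\rho}\le1$. Lemma \ref{l:rep}, \eqref{e:approx} and \eqref{e:Eup} give $\|u_\beta\|_\cH^2\le\cE(\beta)\lesssim\Lambda$. Thus $\|u_\beta-Pu_\beta\|_2\lesssim J^{-\min(s,k)}\Lambda^{1/2}\le J^{-k}$, and
\begin{equation}\label{e:biasu}
\|\beta-T\beta-u_\beta\|_2\lesssim J^{-k}.
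\end{equation}
For $\phi\in L_2[0,1]$, let $K\phi=\int_0^1K_t\,\phi(t)\,dt$. As a function on $\R$ it has Fourier transform $2\pi f\widehat\phi$, so $\|K\phi\|_{W^{2s}}\lesssim\|\phi\|_2$. By the reproducing property,
\begin{equation}\label{e:dual}
\int_0^1u_\beta\,\phi=\cE(\beta,K\phi)\le\cE(\beta)^{1/2}\cE(K\phi)^{1/2}.
\end{equation}
Let $\|\phi\|_2=1$. If $2s\ge k$, then $2s\ge\rho$ and $\cE(K\phi)\lesssim\Lambda$, so $\|u_\beta\|_2\lesssim\Lambda$. If $2s<k$, then $\cE(K\phi)\lesssim J^{2s}J^{-4s}$ and $\cE(\beta)\lesssim J^{2s-2k}$, so $\|u_\beta\|_2\lesssim J^{-k}$. With \eqref{e:biasu}, this is the upper bound.

\textit{Lower bound.} Since $f>0$, the map $\phi\mapsto K\phi$ is injective. We may therefore fix $\phi\in C_c^\infty(0,1)$ such that $\beta=K\phi\in C^\infty[0,1]$ is not a polynomial of degree at most $d$. Scale it so that $\|\beta\|_{W^\rho}=1$. By Lemma \ref{l:jump}, $\|Q\beta\|_M\ge2c_1J^{-k}$ eventually, for some $c_1>0$.

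For every $u\in\cH$, either $\|Q(\beta-u)\|_M\ge c_1J^{-k}$ or $\|Qu\|_M\ge c_1J^{-k}$. In the second case, \eqref{e:approx} gives $\|u\|_\cH\gtrsim J^{\min(s,k)-k}$. Hence $\cE(\beta)\gtrsim\Lambda$ by \eqref{e:E}. The equality in \eqref{e:dual} gives $\|u_\beta\|_2\gtrsim\Lambda$, and \eqref{e:biasu} yields $\Lambda\lesssim\|T\beta-\beta\|_2+J^{-k}$. Finally, $\|T\beta-\beta\|_2\gtrsim J^{-k}$, by Taylor expansion on the blocks inside an interval where $\beta^{(k)}$ is bounded away from zero.\qed

\subsection{Proof of Theorem \ref{t:lock}}

By Lemma \ref{l:rep}, $T\beta=P\gamma_M$, where $\gamma_M=\beta-u_\beta$ minimizes
\begin{equation*}
F_M(\gamma)=\|\beta-\gamma\|_\cH^2+(M/\sigma^2)\|Q\gamma\|_M^2 .
\end{equation*}
Let $F$ be the criterion that defines $\beta_\lambda$. The sequence $\gamma_M$ is bounded in $\cH$. Every subsequence thus has a further subsequence converging weakly in $\cH$, and strongly in $W^k$, to some $\gamma$. Along it, Lemma \ref{l:jump} and \eqref{e:approx} give $J^{2k}\|Q\gamma_M\|_M^2\to c_0\|\gamma^{(k)}\|_2^2$. Hence $F(\gamma)\le\liminf F_M(\gamma_M)$, including when $\lambda=\infty$.

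For fixed $\gamma'$ with $F(\gamma')<\infty$, we have $F_M(\gamma')\to F(\gamma')$. This is Lemma \ref{l:jump} if $\lambda<\infty$. If $\lambda=\infty$, then $\gamma'$ is a polynomial of degree at most $d$ and $Q\gamma'=0$. It follows that $F(\gamma)\le F(\gamma')$, so $\gamma=\beta_\lambda$ by strict convexity. By \eqref{e:approx}, $P\gamma_M\to\beta_\lambda$ in $L_2$.

If $0<\lambda<\infty$ and $\beta^{(k)}\ne0$, then $F\{(1-\theta)\beta\}<F(\beta)$ for small $\theta>0$, so $\beta_\lambda\ne\beta$. If the range of $\Pi$ is enlarged, $\|Q\gamma\|_M$ lies between its values for the partitioned and GLS estimators, which suffices when $\lambda\in\{0,\infty\}$.\qed

\subsection{Proof of Proposition \ref{p:sample}}

Block inversion gives $\widehat\beta_N=P\widetilde Y-PV_NQ(QV_NQ)^+Q\widetilde Y$. Substituting $P=T+P\Sigma GQ$ in both terms, we obtain
\begin{equation*}
\widehat\beta_N-T\beta=T(\widetilde Y-\beta)-TV_NQ(QV_NQ)^+Q\widetilde Y .
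\end{equation*}
The vectors $\widetilde Y-\beta$ and $\widehat\eps_i$ are linear combinations of $\eps_1,\ldots,\eps_N$. Given $Q\eps_1,\ldots,Q\eps_N$, the right side is therefore linear in $T\eps_1,\ldots,T\eps_N$. By Lemma \ref{l:rep}, it is conditionally centered Gaussian. Its inner product with $T\beta-\beta$ is nonnegative with probability at least $1/2$, which gives the last claim.\qed

\section{Proofs for the Scalar Parameter}

\subsection{Preliminaries}

Conditions (A1) and (A2) are in force. Write $\widehat\phi(x)=\int\phi(t)e^{-\mathrm ixt}dt$ and $\|y\|_{\Sigma^{-1}}^2=\bar y^\top\Sigma^{-1}y$, and put
\begin{equation*}
h(x)=\frac{|x|^{2s}}{1+|x|^{2s}},\qquad\kappa=\int h(x)|x|^{-2r}dx<\infty,\qquad I_0=\frac{a_ZMJ_*^{1-2r}}{2\pi\sigma^2}.
\end{equation*}
Suppose that $V\in\R^M$ is a square integrable function of the process $Z$, and that each $V_m$ has mean zero given the values of $Z$ in the block of $m$. Then $\E(w^\top V)=0$ for all $w\in\cW_\cP$. The Cauchy--Schwarz inequality gives
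\begin{equation}\label{e:surrogate}
\cI_\cP\le\E\|Z-V\|_{\Sigma^{-1}}^2 .
\end{equation}

For real $\phi\in C_c^\infty(\R)$, let $V^\phi$ be the stationary process obtained from $Z$ by the transfer function $\tau(\omega)=a_ZJ_*^{-2r}\widehat\phi(\omega/J_*)/\{2\pi g(\omega)\}$. By (A2), $\tau$ is uniformly bounded and $\tau(J_*x)\to|x|^{2r}\widehat\phi(x)$. Fourier inversion gives
\begin{equation}\label{e:V}
\Cov\{V^\phi(t),Z(t')\}=a_ZJ_*^{1-2r}\phi\{J_*(t-t')\},\qquad\Var\,V^\phi(t)\le C_\phi I_0/M .
\end{equation}

\begin{lemma}\label{l:upper}
$\displaystyle\limsup I_0^{-1}\E\|Z-V^\phi\|_{\Sigma^{-1}}^2\le\int\big|1-|x|^{2r}\widehat\phi(x)\big|^2h(x)|x|^{-2r}dx$. In particular, $\limsup\cI/I_0\le\kappa$.
\end{lemma}

\begin{proof}
With $E_\omega(t)=e^{\mathrm i\omega t}$, the expectation equals $\int|1-\tau|^2g\,\|E_\omega\|_{\Sigma^{-1}}^2d\omega$. Let $\chi\in C_c^\infty(\R)$ equal one on $[0,1]$. Then
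\begin{equation*}
\|\chi E_\omega\|_\cH^2\le\frac1{4\pi^2}\int\frac{|\widehat\chi(y-\omega)|^2}{f(y)}\,dy .
\end{equation*}
The right side is $O\{(1+|\omega|)^{2s}\}$ and is asymptotic to $\|\chi\|_2^2|\omega|^{2s}/a_U$ as $|\omega|\to\infty$. Applying \eqref{e:ridge} to real and imaginary parts, we get, for $0\le\theta\le1$,
\begin{equation*}
\|E_\omega\|_{\Sigma^{-1}}^2\le\theta^2\|\chi E_\omega\|_\cH^2+(1-\theta)^2M/\sigma^2 .
\end{equation*}
Optimizing over $\theta$ and letting $\|\chi\|_2$ decrease to one gives $\limsup(\sigma^2/M)\|E_{J_*x}\|_{\Sigma^{-1}}^2\le h(x)$ for $x\ne0$. We also have $\|E_\omega\|_{\Sigma^{-1}}^2\lesssim\min\{M,(1+|\omega|)^{2s}\}$.

Substitute $\omega=J_*x$ and divide by $I_0$. The integrand is dominated by a multiple of $1+|x|^{2s-2r}$ for $|x|\le1$, and of $|x|^{-2r}$ for $|x|>1$. The reverse Fatou lemma gives the result. For the last claim take $\phi=0$.
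\end{proof}

For a filter $\psi$ and a set $\cC\subset\{1,\ldots,M-Lp\}$, define
\begin{equation*}
w^\cC=\sigma^{-2}\sum_{m\in\cC}(\bpsi_m^\top Z)\bpsi_m,\qquad\Psi(x)=\Big|\sum_l\psi_le^{\mathrm il\delta x}\Big|^2,\qquad\Delta(\psi)=\int\frac{(\Psi-h)^2}{h}|x|^{-2r}dx .
\end{equation*}
Write $w^\psi$ for $w^\cC$ when $\cC$ is the whole set. Let $z_m=\bpsi_m^\top Z$ and $\zeta_m=\bpsi_m^\top\eps$.

\begin{lemma}\label{l:filter}
The following hold, with constants depending on $\psi$.
\begin{itemize}
\item[(a)] $\E z_m^2\asymp I_0/M$ and $\|w^\cC\|_\Sigma^2\lesssim I_0|\cC|/M$. In operator norm, $\|\Cov(z)\|\lesssim I_0/J_*$ and $\|\Cov(\zeta)\|\lesssim1$.
\item[(b)] $\limsup\|w^\psi-w^*\|_\Sigma^2/I_0\le\Delta(\psi)$.
\item[(c)] $\inf_\psi\Delta(\psi)=0$, and $\cI/I_0\to\kappa$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\Psi_M(x)=\Psi\{xpJ_*/(\delta M)\}$. Then $\Psi_M\to\Psi$ locally uniformly and $\Psi_M(x)\lesssim\min(1,|x|^{2D})$. Dominated convergence gives
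\begin{equation}\label{e:z}
\E z_m^2=\int\Psi_M(\omega/J_*)g(\omega)\,d\omega\sim\frac{\sigma^2I_0}{M}\int\Psi|x|^{-2r}dx .
\end{equation}
The stationary sequence $\zeta$ has spectrum
\begin{equation*}
S(\omega)=\sum_{m\in\mathbb Z}\Cov(\zeta_0,\zeta_m)e^{\mathrm i\omega m/M}=\Psi_M(\omega/J_*)\Big\{\sigma^2+2\pi M\sum_{l\in\mathbb Z}f(\omega+2\pi lM)\Big\}.
\end{equation*}
For $|\omega|\le\pi M$, the terms with $l\ne0$ contribute $O(M^{1-2s})=o(1)$. As $D\ge s$, the function $S$ is uniformly bounded, which bounds $\|\Cov(\zeta)\|$. The same computation with $g$ and $D\ge r$ gives $\|\Cov(z)\|\lesssim MJ_*^{-2r}\asymp I_0/J_*$. Also, $\|w^\cC\|_\Sigma^2=\sigma^{-4}\Var(\sum_{m\in\cC}z_m\zeta_m)\lesssim|\cC|\,\E z_1^2$.

(b) With $M'=M-Lp\sim M$, we have
\begin{equation*}
\|w^\psi\|_\Sigma^2=\frac{M'}{\sigma^4}\int\Psi_M(\omega/J_*)g(\omega)\int_{-\pi M}^{\pi M}S(\omega+y)\,\frac{|\sum_{m=1}^{M'}e^{\mathrm iym/M}|^2}{2\pi MM'}\,dy\,d\omega .
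\end{equation*}
The Fej\'er kernel in the inner integral is a probability density bounded by $C\min(1,y^{-2})$. For $x\ne0$, $S(J_*x+y)\to\sigma^2\Psi(x)/h(x)$ uniformly for bounded $y$. Hence $\|w^\psi\|_\Sigma^2/I_0\to\int\Psi^2h^{-1}|x|^{-2r}dx$. By \eqref{e:z}, $\langle w^\psi,w^*\rangle_\Sigma/I_0\to\int\Psi|x|^{-2r}dx$. Therefore
\begin{equation}\label{e:expand}
\|w^\psi-w^*\|_\Sigma^2/I_0=\Delta(\psi)+\cI/I_0-\kappa+o(1),
\end{equation}
and (b) follows from Lemma \ref{l:upper}.

(c) Work in $L_2(h^{-1}|x|^{-2r}dx)$. Approximate $h$ by an even continuous $h_0$ with $0\le h_0\le h$ and compact support in $\R\setminus\{0\}$. Its $2\pi/\delta$-periodization $h_1$ converges to $h_0$ as $\delta\to0$, because the measure has finite mass near infinity.

Fix a small $\delta$. The function $h_1(x)^{1/2}/(1-e^{\mathrm i\delta x})^D$ is continuous, periodic and Hermitian. It is thus a uniform limit of trigonometric polynomials with real coefficients. Multiplying these by $(1-e^{\mathrm i\delta x})^D$ and shifting indices gives filters with $|\Psi-h_1|\le o(1)\min(1,|x|^{2D})$. Since $D\ge\max(r,s)$, this envelope is square integrable, and so $\inf\Delta=0$. The left side of \eqref{e:expand} is nonnegative, so $\liminf\cI/I_0\ge\kappa$.
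\end{proof}

\begin{lemma}\label{l:edge}
Suppose that, for constants $x_0,\pi_0>0$, at least $\pi_0M$ of the times $t_m$ lie within $x_0/J_*$ of the earliest time in their own block. Then $\limsup\cI_\cP/\cI<1$.
\end{lemma}

\begin{proof}
We claim that $\int h\widehat\phi\ne0$ for some real $\phi\in C_c^\infty(x_0,\infty)$. Every such $\phi$ has $\int\widehat\phi=0$. If the claim failed, the even Fourier transform of $1-h=(1+|x|^{2s})^{-1}$ would have compact support. Then $1-h$ would extend to an entire function $F$, and $F(x)(1+x^{2s})=1$ would hold for all complex $x\ne0$ with $|\arg x|<\pi$. This is false at $x=e^{\mathrm i\pi/(2s)}$.

Fix such a $\phi$, and let $t_m$ be one of the times in the hypothesis. By \eqref{e:V} and normality, $V^\phi(t_m)$ is independent of $X$ and of the values of $Z$ in the block of $m$. So $\E\{w_mV^\phi(t_m)\}=0$ for every $w\in\cW_\cP$. On the other hand, for any filter and $Lp<m\le M-Lp$,
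\begin{equation*}
\E\{w^\psi_mV^\phi(t_m)\}=\sigma^{-2}\int\Psi_M(\omega/J_*)\tau(\omega)g(\omega)\,d\omega=\frac{I_0}{M}\Big\{\int\Psi\widehat\phi+o(1)\Big\}.
\end{equation*}
Now use $\Sigma\succeq\sigma^2I$, the Cauchy--Schwarz inequality for each such $m$, and the variance bound in \eqref{e:V}. This gives
\begin{equation*}
\liminf\ \inf_{w\in\cW_\cP}\frac{\|w-w^\psi\|_\Sigma^2}{I_0}\ge\frac{\sigma^2\pi_0}{C_\phi}\Big|\int\Psi\widehat\phi\Big|^2 .
\end{equation*}
As $\Delta(\psi)\to0$, we have $\int\Psi\widehat\phi\to\int h\widehat\phi\ne0$. Lemma \ref{l:filter}(b) and the triangle inequality show that $\inf_w\|w-w^*\|_\Sigma^2/I_0$ stays bounded away from zero. The result follows from \eqref{e:IP}.
\end{proof}

\subsection{Proof of Theorem \ref{t:eff}}

The order of $\cI$ is given by Lemma \ref{l:filter}(c). Let $\cC$ be as in \eqref{e:eta}, so that $w^\cC\in\cW_\cP$. It omits at most $JLp\le L\delta MJ/J_*$ indices.

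If $J/J_*\to0$, then $\|w^\cC-w^\psi\|_\Sigma^2=o(I_0)$ by Lemma \ref{l:filter}(a). Parts (b) and (c) of that lemma and \eqref{e:IP} give $\cI_\cP/\cI\to1$. If instead $J\ge J_*/x_0$ along a subsequence, Lemma \ref{l:edge} applies to it with $\pi_0=1$.

If $J/J_*$ is bounded along a subsequence, choose a filter with $L\delta$ so small that $|\cC|\ge M/2$. Lemma \ref{l:filter}(a) gives $\E(Z^\top w^\cC)\gtrsim I_0$ and $\|w^\cC\|_\Sigma^2\lesssim I_0$, so $\cI_\cP\gtrsim\cI$ along that subsequence.

Finally, let $J/J_*\to\infty$. For real $\phi\in C_c^\infty(\R\setminus\{0\})$, equation \eqref{e:V} shows that \eqref{e:surrogate} eventually applies to $V^\phi$. By Lemma \ref{l:upper}, it suffices to approximate the constant $1$ by functions $|x|^{2r}\widehat\phi$ in $L_2(h|x|^{-2r}dx)$. We may allow complex $\phi$, because passing to the real part of $\phi$ does not increase the distance to $1$.

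Let $F$ be orthogonal to all these functions. Then the tempered distribution $\bar Fh$ has Fourier transform supported at the origin. It is therefore a polynomial $q$, and $\int|q|^2h^{-1}|x|^{-2r}dx<\infty$. If $q\ne0$, integrability at infinity makes its degree less than $r-1/2$, while integrability at zero makes its order of vanishing greater than $r+s-1/2$. This is impossible. Hence $F=0$ and the functions are dense.\qed

\subsection{Proof of Theorem \ref{t:curve}}

Here $\kappa=\pi$, so $\cI\sim a_ZJ_*/(2a_U)$, and $M\asymp J^2$. We use two elementary properties of a sampled Ornstein--Uhlenbeck process. The covariance matrix of all successive increments of $Z$ is at most $\{1+o(1)\}(a_Z/M)I$, by the formula for the autoregressive spectrum. It also differs from $(a_Z/M)I$ by entries of order $M^{-2}$, so within one block it equals $(a_Z/M)\{I+O(1/J)\}$ in operator norm. The same holds for $U$ with $a_U$.

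Let $\nabla$ be the $(n-1)\times n$ difference matrix, and put $\Omega=(a_UM^{-1}I+\sigma^2\nabla\nabla^\top)^{-1}$ and $W=\nabla^\top\Omega\nabla$. The eigenvalues of $\nabla\nabla^\top$ are $4\sin^2\{\pi l/(2n)\}$ for $1\le l<n$, and $n^2a_U/(M\sigma^2)\to x^2$. Thus
\begin{equation*}
\iota:=\frac{a_Z}{M}\,\mathrm{tr}\,\Omega\ \to\ \frac{a_Z}{a_U}\sum_{l\ge1}\frac{x^2}{x^2+\pi^2l^2}=\frac{a_Z}{2a_U}(x\coth x-1).
\end{equation*}
It suffices to show that $\cI_\cP\sim J\iota$. If $Z_{(j)}$ denotes the values in block $j$, then $\E(Z_{(j)}^\top WZ_{(j)})\sim\iota$.

\textit{Lower bound.} Take $w_{(j)}=WZ_{(j)}$, so that $\E(w^\top Z)\sim J\iota$. The stacked within-block increments of $\eps$ have covariance at most $1+o(1)$ times the block diagonal matrix with blocks $\Omega^{-1}$. Hence $\|w\|_\Sigma^2\le\{1+o(1)\}J\iota$, and $\cI_\cP\ge\{1-o(1)\}J\iota$.

\textit{Upper bound.} Define $u\in\R^M$ by $u_{(j)}=(I+M\sigma^2a_U^{-1}\nabla^\top\nabla)^{-1}Z_{(j)}$. Then
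\begin{equation}\label{e:blockcost}
Z_{(j)}^\top WZ_{(j)}=(M/a_U)|\nabla u_{(j)}|^2+\sigma^{-2}|Z_{(j)}-u_{(j)}|^2 .
\end{equation}
The smoothing matrix is nonnegative with unit row sums, so each $u_m$ is a weighted average of $Z$ over its block.

We now cancel the jumps of $u$ by a correction that each block can barely predict. Let $m_j$ be the first index of block $j$, and put
\begin{equation*}
\mu_j=Z_{m_j}-u_{m_j},\qquad\nu_j=Z_{m_{j+1}}-u_{m_{j+1}-1}.
\end{equation*}
The jump of $u$ between blocks $j$ and $j+1$ is $\nu_j-\mu_{j+1}$. Each $\mu_j$ and $\nu_j$ is a combination of at most $n$ increments of $Z$ with coefficients in $[-1,1]$, and each increment enters at most one $\mu_j$ and one $\nu_j$. Let $\ell=J^{-3/4}$ and $\chi(y)=\max(0,1-y/\ell)$. For $m$ in block $j$, set
\begin{equation*}
R_m=-\sum_{l<j}\nu_l\,\chi(t_m-l/J)-\sum_{l>j}\mu_l\,\chi\{(l-1)/J-t_m\}.
\end{equation*}

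Up to a remainder, an increment of $u+R$ equals the increment of $u$ inside a block and equals zero across an edge. Each remainder combines $O(M\ell)$ increments of $Z$ with coefficients $O\{1/(M\ell)\}$, so it has variance $O\{1/(M^2\ell)\}$. The entries of $u+R$ have bounded variance.

Let $\bar R_m$ be the conditional mean of $R_m$ given the values of $Z$ in the block of $m$. By the Markov property, the conditional mean of each term of $R_m$ is its regression on one end value of that block. Each $\mu_l$ and $\nu_l$ has covariance $O(1/J)$ with any value of $Z$, and there are $O(J\ell)$ nonzero terms. Hence $\E\bar R_m^2=O(\ell^2)$.

Equation \eqref{e:ridge} and the autoregressive precision matrix give, for all $y,y'\in\R^M$,
\begin{equation*}
\|y+y'\|_{\Sigma^{-1}}^2\le\frac{M}{a_U}\sum_m(y_{m+1}-y_m)^2+C(\|y\|_M^2+y_1^2+y_M^2)+\sigma^{-2}|y'|^2 .
\end{equation*}
Apply \eqref{e:surrogate} with $V=\bar R-R$, and take $y=u+R$ and $y'=Z-u-\bar R$. In expectation, the remainders contribute $O(1/\ell)$, the middle term $O(1)$, and $\bar R$ contributes $O(M\ell^2)$. All three are $o(J)$. The triangle inequality and \eqref{e:blockcost} give $\cI_\cP\le\{1+o(1)\}J\iota$.\qed

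\subsection{Proof of Theorem \ref{t:comb}}

For the interleaved partition, $\cC$ omits at most $LM/n_0+Lp$ indices. By Lemma \ref{l:filter},
\begin{equation}\label{e:comb}
\limsup\|w^\cC-w^*\|_\Sigma/I_0^{1/2}\le\Delta(\psi)^{1/2}+C_\psi n_0^{-1/2}.
\end{equation}
The right side can be made arbitrarily small by choosing first $\psi$ and then $n_0$. For the contiguous partition with $J=o(J_*)$, the same bound holds without its last term.

(i) Write $w=w^\cC$, let $w_i$ be its copy for participant $i$, and put $\varsigma_M^2=\|w\|_\Sigma^2/(N\langle w,w^*\rangle_\Sigma^2)$. We have $(N\varsigma_M^2)^{-1}\ge\cI-\|w-w^*\|_\Sigma^2$. So \eqref{e:comb} gives the stated bound on $\varsigma_M$, and also $\|w\|_\Sigma^2\asymp I_0$. Now
\begin{equation*}
\widehat\eta-\eta=\frac{\sum_iw_i^\top\eps_i+\sum_iX_iw_i^\top\beta}{\sum_iw_i^\top Z_i}.
\end{equation*}
Restrict $z$ and $\zeta$ to $\cC$. The Gaussian quadratic form $w^\top Z=\sigma^{-2}|z|^2$ has mean of order $I_0$ and variance $O\{\|\Cov(z)\|I_0\}=o(I_0^2)$. The denominator divided by its mean therefore tends to one in probability.

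For $y\in\R^M$, we have $(y^\top\beta)^2\le\|\beta\|_\cH^2\,y^\top\Sigma y$. Applying this to combinations of the $\bpsi_m$ gives $\sum_m(\bpsi_m^\top\beta)^2\le\|\beta\|_\cH^2\|\Cov(\zeta)\|\lesssim1$. The terms $X_iw_i^\top\beta$ thus have mean zero and variance $O(I_0/J_*)$, and are negligible.

By the singular value decomposition, $w^\top\eps=\sigma^{-2}z^\top\zeta$ is distributed as $\sum_l\lambda_l\xi_l\xi'_l$, with independent standard normal $\xi_l$ and $\xi'_l$. Here $\sum_l\lambda_l^2=\|w\|_\Sigma^2$ and $\max_l\lambda_l^2\lesssim\|\Cov(z)\|\,\|\Cov(\zeta)\|=o(I_0)$. Lyapunov's theorem gives asymptotic normality for any sequence $N\ge1$.

(ii) If $J\ge\pi_0M$ along a subsequence, apply Lemma \ref{l:edge} to the earliest time of each block. Conversely, let $J=o(M)$. The interleaved partition has between $M/n_0$ and $M/n_0+p$ blocks. Merge them into $J$ groups whose numbers of blocks differ by at most one. For large $M$, each group is nonempty and has at most $2M/J$ observations. Merging enlarges $\cW_\cP$, so \eqref{e:IP}, \eqref{e:comb} and a diagonal argument over $(\psi,n_0)$ give $\cI_\cP/\cI\to1$.\qed

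\end{document}
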